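# Sampling and integrating the normal density over orthants and boxes at the square root of the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an $n\times n$ positive definite matrix whose eigenvalues lie in a given interval $[\lambda_1,\lambda_n]$, and let $\Lambda=\lambda_n/\lambda_1$. We study the function

$$e^{-x^TAx}$$

on the positive orthant, or on any box. Kannan and Li showed how to sample according to it on the orthant in $O^*(\Lambda^2n^3)$ steps of a random walk, and how to integrate it there in $O^*(\Lambda^4n^4)$ steps.

We give a Markov chain that draws a sample using $O^*(\sqrt\Lambda)$ products of $A$ with a vector, with no warm start. The best earlier dimension-free bound that we know of is linear in $\Lambda$. For $\Lambda\le n^2$ our number of products is optimal up to logarithmic factors, already on the positive orthant. As a consequence, the integral can be estimated to relative error $\varepsilon$ in $O^*(\sqrt\Lambda\,n^\omega/\varepsilon^2)$ operations, where $O(n^\omega)$ is the cost of matrix multiplication. We count operations on exact reals, including evaluations of the normal distribution function and its inverse.

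The chain repeatedly reflects each coordinate to the opposite quantile of a conditional distribution. Its analysis rests on a new inequality for these reflections, which we derive from the sharp isoperimetric inequality for the normal density times a log-concave function.

## 1 Introduction

Orthant and box probabilities of the normal distribution are a classical subject of numerical statistics (see [17]). Kannan and Li [20] gave algorithms for sampling and integration on the orthant whose running times are polynomial in $n$ and $\Lambda$. They proved an isoperimetric inequality for $e^{-x^TAx}$ times a log-concave function and used it to bound the conductance of a Metropolis walk. Their walk takes $O^*(\Lambda^2n^3)$ steps for the first sample, $O^*(\Lambda^2n^2)$ for each later one, and $O^*(\Lambda^4n^4)$ for the integral. Every step evaluates the quadratic form at a new point.

This paper determines, up to logarithms, how many multiplications by $A$ a sample requires. We treat all functions

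$$F(x)=e^{-x^TAx}g(x),\qquad g(x)=\prod_{i=1}^n g_i(x_i),\tag{1}$$

where each $g_i$ is log-concave, upper semicontinuous and positive on some interval. Indicators of intervals give boxes, including the shifted orthants that [20] left open. A linear term in the exponent can be absorbed into the $g_i$.

[We work with exact reals. Arithmetic, elementary functions, and uniform or normal draws cost one operation. So does evaluating $\int_{-\infty}^x e^{-cu^2+zu}g_i(u)\,du$, for $c>0$, or inverting it in $x$. For a box this only requires the normal distribution function $\Phi$ and its inverse. A *product* means a product of $A$ with a vector. The notation $O^*$ hides powers of the logarithms of $n$, $\Lambda$, the inverse error parameters, and the number $R$ below.]

Suppose we are given a point $x_0$ within distance $R/\sqrt{\lambda_1}$ of the maximizer of $F$. For the positive orthant, $x_0=0$ and $R=0$. We prove three things.

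- **Sampling (Theorem 4.1).** A sample within total variation distance $\delta$ takes
$$O\big(\sqrt\Lambda\,L+L^2\log 2\Lambda\big)\ \text{ products},\qquad L=\log\frac{2n\Lambda(1+R)}{\delta},$$
and $O(n)$ other operations per product. If $A$ has $s$ nonzero entries, this is $O^*(\sqrt\Lambda\,s)$ operations.
- **Optimality (Corollary 5.2).** On the positive orthant, $\min\{\sqrt\Lambda,n\}$ products are necessary, up to logarithmic factors.
- **Integration (Theorem 6.1).** The integral of $F$ can be estimated to relative error $\varepsilon$ in $O^*(\sqrt\Lambda\,n^\omega/\varepsilon^2)$ operations.

Here $\omega$ is any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.372$ [2], and a recent preprint [28] allows any $\omega>9/4$. Thus a truncated normal sample costs about as much as the standard conjugate gradient bound for one linear system in $A$.

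The chain is simple to describe. Scale $x$ so that the exponent is $-x^TQx/2$ with $Q\preceq I/4$. Given $x$, draw $z$ from the normal distribution with mean $(I-Q)x$ and covariance $I-Q$. Given $z$, the coordinates of $x$ are then independent. Instead of resampling the two blocks in turn, we reflect them:

$$z\leftarrow 2(I-Q)x-z,\qquad x_i\leftarrow\text{the opposite quantile of $x_i$ given $z_i$}.$$

On the orthant, the new coordinate $x_i'$ is the solution of $\Phi(z_i-x_i)+\Phi(z_i-x_i')=\Phi(z_i)$. Both moves preserve the joint distribution exactly, so nothing is ever rejected. We make a random number of such moves between refreshments, and we do this on about $\log\Lambda$ different scales.

**Earlier work.** The inequality of Kannan and Li is known in its sharp form [4, 5, 7], so the gain has to come from the chain. The closest result is that of Ascolani, Lavenant and Zanella [3], for smooth strongly convex potentials plus separable convex terms. They show that the coordinate Gibbs sampler contracts relative entropy at rate $1/(\kappa^*n)$, where $\kappa^*\le\Lambda$ is a coordinatewise condition number. In the worst case this is the work of $O^*(\Lambda)$ products. The analysis of the proximal sampler [22, 9] gives the same order.

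Square-root rates were known in other settings. Without truncation they follow from Chebyshev acceleration [14]. Eberle and Lörler [13] obtained them in $L^2$ for continuous-time dynamics with reflecting boundaries. Such dynamics can be simulated one collision at a time [30, 23], but there can be of the order of $n$ collisions in the time that our chain covers with one product. For smooth potentials, square-root rates in relative entropy are proved for continuous-time dynamics in [24, 26, 25]. The sampler of [8], also for smooth potentials, reflects an auxiliary normal variable and pays a power of $n$.

There are also general methods whose dependence on conditioning is logarithmic. They take $O^*(n^{5/2})$ evaluations to sample a log-concave density in near-isotropic position [21], and $O^*(n^3)$ to round it [23] or to compute a volume [12, 23]. A uniform point of a polytope with $O(n)$ facets takes $O^*(n^{\omega+1})$ operations [18]. Our integration bound is below $n^3/\varepsilon^2$ when $\Lambda\le n^{2(3-\omega)}$, up to logarithms. For sufficiently large $\Lambda$ the general methods are faster, and the Gibbs sampler can be faster when $\kappa^*$ is much smaller than $\Lambda$. We do not improve the second problem of [20], sampling in a general convex set.

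Several ingredients are borrowed. The auxiliary variable is that of Geman and Yang [16]. Reflecting a conditional distribution is overrelaxation, due to Adler [1]; see [27] for the quantile version. Tracking second differences of a Wasserstein distance comes from the work on accelerated entropy decay, in particular [24, 25]. Splitting entropy along noisy observations is the method of localization schemes [10]. What is new is the reflection inequality (Theorem 2.1), and the resulting accelerated rate for an exactly implementable chain with hard constraints.

## 2 Isoperimetry and the Reflection Inequality

Let $g$ be as in (1). For $z\in\mathbf R^n$, let $p_z$ be the probability density proportional to

$$e^{-|x|^2/2+z^Tx}g(x).$$

It is a product of densities on the line. Let $P_{i,z_i}$ be the distribution function of its $i$th factor, and define $S(z,\xi)\in\mathbf R^n$ by

$$S(z,\xi)_i=P_{i,z_i}^{-1}\big(\Phi(\xi_i)\big).$$

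The map $S(z,\cdot)$ is a bijection from $\mathbf R^n$ onto the interior of the support of $g$. It carries the standard normal distribution $\gamma$ to $p_z$. The **reflection** $\mathcal R_z$ sends $S(z,\xi)$ to $S(z,-\xi)$. It is an involution that preserves $p_z$.

The following is the inequality on which the paper rests.

**Theorem 2.1** *For all $z,z',\xi,\xi'\in\mathbf R^n$,*

$$|S(z,\xi)-S(z',\xi')|^2+|S(z,-\xi)-S(z',-\xi')|^2\le 2|z-z'|^2+3|\xi-\xi'|^2.\tag{2}$$

When $g=1$ we have $S(z,\xi)=z+\xi$, and (2) with 2 in place of 3 is the parallelogram law. The point is that the coefficient of $|z-z'|^2$ remains exactly 2 for every $g$, with no cross term. A larger constant there would be useless in Section 3.

Both sides of (2) are sums over coordinates, so we may take $n=1$. Write $P_z$ for the distribution function of $p_z$ and $\varphi=\Phi'$. The density $p_z$ is continuous and positive inside its support. So $S$ is continuously differentiable, by the implicit function theorem. Put $\alpha=\partial S/\partial z$ and $\beta=\partial S/\partial\xi$.

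**Lemma 2.2** *At every point, $0\le\alpha\le\beta\le1$.*

*Proof.* Fix $z$ and $\xi$. Let $x=S(z,\xi)$, and let $\bar x$ be the mean of $p_z$. Differentiating $P_z(S)=\Phi(\xi)$ gives

$$\beta=\frac{\varphi(\xi)}{p_z(x)},\qquad \alpha=\frac1{p_z(x)}\int_x^\infty(u-\bar x)\,p_z(u)\,du.$$

The inequality $\beta\le1$ is the sharp isoperimetric inequality for half-lines [4, 5, 7]. We include its proof, which compares $g$ with an exponential, as in [20]. A supporting line of $\log g$ at $x$ gives a real $v$ such that

$$p_z(u)\le p_z(x)\,\frac{\varphi(u-x+v)}{\varphi(v)}\quad\text{for all }u.$$

Integrating on either side of $x$,

$$\Phi(\xi)\le p_z(x)\frac{\Phi(v)}{\varphi(v)},\qquad \Phi(-\xi)\le p_z(x)\frac{\Phi(-v)}{\varphi(-v)}.$$

The function $\Phi/\varphi$ is increasing. Using the first inequality if $v\le\xi$ and the second otherwise, we get $p_z(x)\ge\varphi(\xi)$. So $\beta\le1$ everywhere.

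Now let $G$ be standard normal. The integral in the formula for $\alpha$ equals $\operatorname{Cov}(S(z,G),1_{G>\xi})$. Two nondecreasing functions of $G$ have nonnegative covariance. The function $S(z,G)$ is nondecreasing, and so is $G-S(z,G)$, because $\beta\le 1$. Hence

$$0\le\operatorname{Cov}(S(z,G),1_{G>\xi})\le\operatorname{Cov}(G,1_{G>\xi})=\varphi(\xi).$$

Dividing by $p_z(x)$ gives $0\le\alpha\le\beta$. ∎

*Proof of Theorem 2.1.* Let $\alpha_\pm,\beta_\pm$ be the values of $\alpha,\beta$ at $(z,\pm\xi)$. The derivative of $(z,\xi)\mapsto(S(z,\xi),S(z,-\xi))$ in a direction $(u,v)$ has squared length

$$(\alpha_+u+\beta_+v)^2+(\alpha_-u-\beta_-v)^2=(2-a)u^2+2c\,uv+(\beta_+^2+\beta_-^2)v^2,$$

where $a=2-\alpha_+^2-\alpha_-^2$ and $c=\alpha_+\beta_+-\alpha_-\beta_-$.

By the lemma, $\alpha_\pm^2\le\alpha_\pm\beta_\pm\le1$. Therefore

$$|c|\le1-\min\{\alpha_+^2,\alpha_-^2\}\le\min\{1,a\}.$$

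It follows that $c^2\le a$, and so $2c\,uv\le au^2+v^2$. The squared length is thus at most $2u^2+3v^2$. Integrating along the segment from $(z',\xi')$ to $(z,\xi)$ proves (2). ∎

## 3 Rapid Mixing

### 3.1 Relative entropy and transport distance

We measure progress by the relative entropy $D(\nu\|\mu)$. We freely use its chain rule, its convexity, the data processing inequality, and Pinsker's inequality $|\nu-\mu|_{\rm tv}\le\sqrt{D(\nu\|\mu)/2}$. Let $W^2(\nu,\mu)$ be the minimum of $E|X-X'|^2$ over all couplings of $X\sim\nu$ and $X'\sim\mu$.

If $G$ is an independent standard normal vector and $M$ is a matrix, convexity gives

$$D\big(\operatorname{law}(MX+G)\,\|\,\operatorname{law}(MX'+G)\big)\le\tfrac12\|M\|^2\,W^2(\nu,\mu).\tag{3}$$

Suppose $\mu$ is proportional to $e^{-V}$, where $V(x)-\lambda|x|^2/2$ is convex, lower semicontinuous and possibly infinite. Let $x^*$ minimize $V$. Then

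$$W^2(\nu,\mu)\le\frac2\lambda D(\nu\|\mu),\qquad \operatorname{Var}_\mu f\le\frac1\lambda E_\mu|\nabla f|^2,\qquad E_\mu|X-x^*|^2\le\frac n\lambda.\tag{4}$$

The first is Talagrand's inequality [31, 29], and the second is that of Brascamp and Lieb [6]. The third holds because, along each ray from $x^*$, the density is $e^{-\lambda|x-x^*|^2/2}$ times a nonincreasing function.

### 3.2 One run of reflections

Let $0\prec H\preceq I/2$ and $b\in\mathbf R^n$. Write $\mu_{H,b}$ for the distribution proportional to $e^{-x^THx/2+b^Tx}g(x)$, and put $B=(I-H)^{1/2}$.

**Run$(H,b,k)$**, started at $x$:

1. Set $z=(I-H)x+b+BG$, with $G\sim\gamma$.
2. For $i=2,\dots,k$: if $i$ is even, replace $x$ by $\mathcal R_z(x)$; if $i$ is odd, replace $z$ by $2\big((I-H)x+b\big)-z$.
3. If $k$ is odd, replace $x$ by a fresh sample from $p_z$. Return $x$.

For the analysis we write $z=By+b$. Let $\Pi$ be the law of $(X,Y)$, where $X\sim\mu_{H,b}$ and $Y=BX+G$. Its density is proportional to

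$$e^{-|x|^2/2+(By+b)^Tx-|y|^2/2}g(x).$$

So under $\Pi$ the law of $X$ given $Y=y$ is $p_{By+b}$. The two moves in step 2 are

$$(x,y)\mapsto(\mathcal R_{By+b}(x),\,y),\qquad(x,y)\mapsto(x,\,2Bx-y).$$

Both are involutions preserving $\Pi$. A run with $k=1$ is one sweep of the two-block Gibbs sampler for $\Pi$.

**Theorem 3.1** *Suppose $tI\preceq H\preceq I/2$ with $t>0$, and let $m\ge3/\sqrt t$ be an integer. Put $\mu=\mu_{H,b}$. Start at $X\sim\nu$ with $D(\nu\|\mu)<\infty$, and choose $k$ uniformly from $\{1,\dots,m-1\}$. The law $\nu'$ of the output of* Run$(H,b,k)$ *satisfies*

$$D(\nu'\|\mu)\le D(\nu\|\mu)-\frac{W^2(\nu,\mu)}{3m^2}.$$

*Proof.* Let $Z_0=X$ and $Z_1=BX+G$. For $k\ge1$, let $Z_{k+1}$ be the reflection of $Z_{k-1}$ given $Z_k$. Thus $Z_k$ is an $x$-variable for even $k$ and a $y$-variable for odd $k$. Let $\Pi_k$ be the corresponding marginal of $\Pi$, and set

$$D_0=D(\nu\|\mu),\qquad d_k=D_0-D(\operatorname{law}Z_k\|\Pi_k),\qquad w_k=W^2(\operatorname{law}Z_k,\Pi_k).$$

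The pair $(Z_0,Z_1)$ has relative entropy $D_0$ with respect to $\Pi$. The moves are bijections preserving $\Pi$, so the same is true of every consecutive pair, written in the order $(x,y)$. By the chain rule, $d_k\ge0$ is the mean relative entropy of the law of $Z_{k-1}$ given $Z_k$, with respect to the corresponding conditional law of $\Pi$. All relative entropies here are finite and $\Pi$ has normal tails, so every $w_k$ is finite.

We claim that for $k\ge1$,

$$w_{k-1}+w_{k+1}\le2(1-t)\,w_k+6d_k.\tag{5}$$

Let $k$ be odd, and put $z=BZ_k+b$. There is a random vector $\xi$ with

$$Z_{k-1}=S(z,\xi),\qquad Z_{k+1}=S(z,-\xi).$$

Since $S(z,\cdot)$ is a bijection carrying $\gamma$ to $p_z$, the law of $\xi$ given $Z_k$ has mean relative entropy $d_k$ with respect to $\gamma$.

Couple $Z_k$ optimally with $Y'\sim\Pi_k$, taking $Y'$ independent of $\xi$ given $Z_k$. Conditionally on $(Z_k,Y')$, couple $\xi$ optimally with $\xi'\sim\gamma$. Then $\xi'$ is independent of $Y'$, and Talagrand's inequality for $\gamma$ gives $E|\xi-\xi'|^2\le2d_k$.

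Put $z'=BY'+b$. Both $S(z',\xi')$ and $S(z',-\xi')$ have law $\mu$. Theorem 2.1 and $\|B\|^2\le1-t$ now give

$$w_{k-1}+w_{k+1}\le2E|z-z'|^2+3E|\xi-\xi'|^2\le2(1-t)w_k+6d_k.$$

For even $k$ we have $Z_{k-1}=BZ_k+\xi$ and $Z_{k+1}=BZ_k-\xi$. The same couplings and the parallelogram law give (5), with 4 in place of 6. This proves the claim.

Let $\theta=\pi/m$. Since $1-\cos\theta\le\pi^2/(2m^2)\le t$, we may replace $1-t$ by $\cos\theta$ in (5). Multiply by $\sin k\theta$ and sum over $k=1,\dots,m-1$. The interior terms cancel, because $\sin(k-1)\theta+\sin(k+1)\theta=2\cos\theta\sin k\theta$. What remains is

$$(w_0+w_m)\sin\theta\le6\sum_{k=1}^{m-1}d_k\sin k\theta\le6\sum_{k=1}^{m-1}d_k.$$

As $\sin\theta\ge2/m$, the average of the $d_k$ is at least $w_0/(3m^2)$.

For even $k$ the run returns $Z_k$. For odd $k$ it returns a sample from the conditional law of $\Pi$ given $Z_k$. In either case the output has relative entropy at most $D_0-d_k$ with respect to $\mu$. Convexity finishes the proof. ∎

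### 3.3 Combining the scales

Theorem 3.1 lowers the entropy by a transport distance. This may be much smaller than the entropy itself, if $\nu$ and $\mu$ differ only at short distances. We therefore condition on noisy observations of the current point, with a randomly chosen precision.

Let $\lambda I\preceq Q\preceq I/4$ and $\mu=\mu_{Q,0}$. Let $J$ be the least integer with $4^{-J}\le\lambda/2$, and put $t_j=4^{-j}$.

**One round**, started at $x$: choose $j$ uniformly from $\{0,1,\dots,J\}$.

- If $j=0$, do Run$(Q,0,1)$.
- If $j\ge1$, draw $u=t_jx+\sqrt{t_j}\,G$ with $G\sim\gamma$. Choose $k$ uniformly from $\{1,\dots,3\cdot2^j-1\}$, and do Run$(Q+t_jI,\,u,\,k)$.

**Theorem 3.2** *If one round takes the law $\nu$ to $\nu'$, then*

$$D(\nu'\|\mu)\le\Big(1-\frac1{81(J+1)}\Big)D(\nu\|\mu).$$

*Proof.* We may assume that $D_0=D(\nu\|\mu)$ is finite. Let $U_t$ be $tX$ plus an independent Brownian motion at time $t$. Let $K(t)$ be the relative entropy of the law of $U_t$ when $X\sim\nu$, with respect to its law when $X\sim\mu$. Let $\Delta_j$ be the decrease in relative entropy when the round uses index $j$.

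Fix $j\ge1$ and put $t=t_j$. Let $\nu^u$ and $\mu^u$ be the laws of $X$ given $U_t=u$ in the two cases. Note that $\mu^u=\mu_{Q+tI,u}$. With expectations over $u$ taken in the case $X\sim\nu$, the chain rule gives

$$D_0=K(t)+E\,D(\nu^u\|\mu^u).$$

The run leaves $u$ unchanged. Apply Theorem 3.1 for each $u$, with $m=3/\sqrt t$, and then discard $u$. This yields

$$\Delta_j\ge\frac t{27}\,E\,W^2(\nu^u,\mu^u).$$

On the other hand, $U_{4t}-U_t$ has the form $3tX+\sqrt{3t}\,G$. The chain rule for the pair $(U_t,U_{4t})$ and (3) give

$$K(4t)\le K(t)+\frac{3t}2\,E\,W^2(\nu^u,\mu^u).$$

Consequently,

$$\Delta_j\ge\frac2{81}\big(K(t_{j-1})-K(t_j)\big)\qquad(1\le j\le J).\tag{6}$$

For $j=0$, the output is obtained from $Y=BX+G$, where $B=(I-Q)^{1/2}$. We can generate $Y$ from $U_1$ as $BU_1+(I-B^2)^{1/2}G'$, with $G'\sim\gamma$ independent. By data processing,

$$\Delta_0\ge D_0-K(1)\ge0.\tag{7}$$

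Finally, (3) and (4) give

$$K(t_J)\le\frac{t_J}2W^2(\nu,\mu)\le\frac{t_J}\lambda D_0\le\frac{D_0}2.$$

Adding (6) and (7), we obtain $\sum_j\Delta_j\ge\frac2{81}(D_0-K(t_J))\ge D_0/81$. The theorem follows by convexity. ∎

## 4 Sampling in orthants and boxes

**Theorem 4.1** *Let $F$ be as in (1), with maximizer $x^*$, and let $0<\delta<1/2$. Suppose we are given $\lambda_1,\lambda_n$ with $0\prec\lambda_1I\preceq A\preceq\lambda_nI$, and $x_0,R$ with $\sqrt{\lambda_1}\,|x_0-x^*|\le R$. Put $\Lambda=\lambda_n/\lambda_1$ and $L=\log(2n\Lambda(1+R)/\delta)$. A point whose law is within total variation distance $\delta$ of $F/\int F$ can be produced with at most*

$$O\big(\sqrt\Lambda\,L+L^2\log2\Lambda\big)$$

*products, and $O(n)$ other operations per product.*

For a box, take $x_0$ to be its point nearest to the origin. Then $\lambda_1|x^*|^2\le x_0^TAx_0\le\lambda_n|x_0|^2$, so $R=2\sqrt{\lambda_n}\,|x_0|$ will do. The form (1) is preserved by scaling the coordinates, so any known diagonal preconditioner may be applied first.

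Multiply all coordinates by $\sqrt{8\lambda_n}$. The target becomes $\mu=\mu_{Q,0}$, with

$$Q=\frac A{4\lambda_n},\qquad\lambda I\preceq Q\preceq\frac I4,\qquad\lambda=\frac1{4\Lambda},\qquad\lambda|x_0-x^*|^2\le2R^2.$$

In particular $2^J=O(\sqrt\Lambda)$.

**Algorithm** Do Run$(Q,0,1)$ from $x_0$. Then do

$$T=\Big\lceil81(J+1)\log\frac{n+2R^2}{\lambda\delta^2}\Big\rceil$$

rounds, and return the current point.

We prove the theorem in three steps. The last two each modify this algorithm slightly.

### 4.1 Starting point and convergence

The first run draws $Y=Bx_0+G$ and then samples from the conditional law given $Y$. By data processing, (3) and (4), its output has relative entropy at most

$$\tfrac12E_\mu|X-x_0|^2\le E_\mu|X-x^*|^2+|x^*-x_0|^2\le\frac{n+2R^2}\lambda.$$

By Theorem 3.2, this is at most $\delta^2$ after $T$ rounds. The total variation distance is then at most $\delta/\sqrt2$.

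### 4.2 The square root

The matrix $B=(I-H)^{1/2}$ is used once in each run, to draw $BG$. Replace it there by $h(H)$, where $h$ is the Taylor polynomial of $\sqrt{1-u}$ of degree $q$. On $[0,1/2]$ the error of $h$ is at most $2^{-q}$.

In an eigenbasis of $H$, the vectors $h(H)G$ and $BG$ have independent normal coordinates whose standard deviations have ratios $1+O(2^{-q})$. Their relative entropy is $O(n4^{-q})$, and their total variation distance is $O(\sqrt n\,2^{-q})$. With $q=O(L)$, the total error over the $T+1$ runs is at most $\delta/8$. These draws take $O(Tq)=O(L^2\log2\Lambda)$ products.

### 4.3 Number of products

Apart from that draw, a run of length $k$ uses at most $k$ products and $O(nk)$ other operations. The lengths $k_1,\dots,k_T$ of the runs are independent. Each is at most $M=3\cdot2^J$, and

$$Ek_i\le\frac1{J+1}\sum_{j=0}^J3\cdot2^j\le\frac{2M}{J+1}.$$

Since $e^u\le1+2u$ on $[0,1]$,

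$$E\exp\Big(\frac1M\sum_ik_i\Big)\le\exp\Big(\frac{4T}{J+1}\Big)=e^{O(L)}.$$

For a suitable constant $C$, therefore, $\sum_ik_i\le CML$ except with probability $\delta/8$. We stop the algorithm if this budget is reached. The three errors add up to less than $\delta$, and $ML=O(\sqrt\Lambda\,L)$. This proves Theorem 4.1. ∎

## 5 A lower bound for the positive orthant

One might hope that confinement to the orthant makes the problem easier than the unconstrained one. The following reduction shows that it does not.

**Proposition 5.1** *Let $A_0$ be a $d\times d$ matrix with $I\preceq A_0\preceq\kappa I$, where $d\ge2$, and let $n\ge d+d\log d$. There is an $n\times n$ matrix $A$ with $I/16\preceq A\preceq16\kappa I$ and the following properties.*

*(i) A product with $A$ can be computed from one product with $A_0$ and $O(n)$ operations.*

*(ii) A fixed linear image of a sample according to $e^{-x^TAx}$ in $\mathbf R^n_+$ is within total variation distance $O(1/d)$ of a sample according to $e^{-w^TA_0w}$ in $\mathbf R^d$.*

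*(iii) $\displaystyle\int_{\mathbf R^n_+}e^{-x^TAx}dx=\big(1-O(1/d)\big)\,\frac{\pi^{n/2}}{2^{n-d}\sqrt{\det A_0}}$.*

*Proof.* Write $x=(v,u)\in\mathbf R^d\times\mathbf R^{n-d}$, and let $\bar u$ be the average of the coordinates of $u$. Define

$$w=v-3\sqrt{\log d}\;\bar u\,\mathbf 1,\qquad x^TAx=w^TA_0w+|u|^2.$$

The map $u\mapsto3\sqrt{\log d}\,\bar u\,\mathbf1$ has norm at most 3. So the shear $(v,u)\mapsto(w,u)$ and its inverse have norm at most 4. This gives the eigenvalue bounds, and (i) is clear.

The shear has determinant one. Consider the product distribution proportional to $e^{-w^TA_0w-|u|^2}$ on $\mathbf R^d\times\mathbf R_+^{n-d}$. The law of $(w,u)$ in the orthant problem is this distribution conditioned on the event

$$\mathcal E=\{w_i\ge-3\sqrt{\log d}\;\bar u\ \text{ for all }i\}.$$

Under the product distribution, each $u_i$ has mean $1/\sqrt\pi>1/2$. By Chebyshev's inequality, $\bar u\ge1/2$ except with probability $O(1/d)$. Each $w_i$ is a centered normal of variance at most $1/2$, so $\operatorname{Prob}(w_i<-\frac32\sqrt{\log d})\le d^{-9/4}$. Hence $\mathcal E$ has probability $1-O(1/d)$, which gives (ii) and (iii). ∎

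Chewi, de Dios Pont, Li, Lu and Narayanan [11] proved the following. Any randomized algorithm that samples every centered normal distribution in $\mathbf R^d$ of condition number at most $\kappa$, to a sufficiently small constant total variation error, needs $\min\{\sqrt\kappa,d\}$ products with the precision matrix, up to logarithmic factors. Apply the proposition with $d=\lfloor n/(1+\log n)\rfloor$ and $\kappa=\Lambda/256$. For the upper bound, use Theorem 4.1 and the fact that $n$ products determine $A$.

**Corollary 5.2** *For sufficiently small constant total variation error, the number of products needed to sample according to $e^{-x^TAx}$ in $\mathbf R^n_+$ is $\min\{\sqrt\Lambda,n\}$, up to logarithmic factors.*

Part (iii) shows that the orthant integral is at least as hard as approximating the determinant of a matrix of comparable condition number. Even for well-conditioned dense matrices, we know of no way to approximate the determinant within a constant factor that is faster than matrix multiplication.

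## 6 From Sampling to Integration

We interpolate between $A$ and a multiple of the identity, as Kannan and Li do, and estimate the derivative of the logarithm of the integral along the way. This is path sampling [15]. Since Theorem 4.1 needs no warm start, all the samples can be drawn independently and at the same time. Their products can then be grouped into matrix multiplications, a device also used in [19].

**Theorem 6.1** *Under the hypotheses of Theorem 4.1, let $0<\varepsilon<1$. With probability at least $1-\delta$, we can find a number within a factor $e^{\pm\varepsilon}$ of $\int F$ in*

$$O^*\big(\sqrt\Lambda\,n^\omega/\varepsilon^2\big)$$

*operations. If $A$ has $s$ nonzero entries, $O^*(\sqrt\Lambda\,ns/\varepsilon^2)$ operations also suffice.*

We use the scaling of Section 4, which changes the integral by a known factor. Write $F=e^{-V}$, and call a point $c$ **good** if $V(c)\le\min V+10n$.

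A sample from $\mu$ is good with probability at least $0.98$. To see this, translate so that $V$ has its minimum value 0 at the origin. Convexity gives $V(2x)\ge2V(x)$, so $\int e^{-V/2}\le2^n\int e^{-V}$. Markov's inequality then bounds the probability of not being good by $2^ne^{-5n}<0.02$.

For a point $c$ and $p\in[0,1]$, define

$$f(x)=\tfrac12(x-c)^T(I/4-Q)(x-c)\ge0,\qquad V_p=V+pf,\qquad Z(p)=\int e^{-V_p}.$$

We want $Z(0)$. The quadratic part of $V_1$ is diagonal, so $Z(1)$ is a product of one-dimensional integrals and can be computed directly. Let $E_p$ and $\operatorname{Var}_p$ refer to the density $e^{-V_p}/Z(p)$. Differentiation under the integral gives

$$\log Z(0)=\log Z(1)+\int_0^1E_pf\,dp,\qquad\frac d{dp}E_pf=-\operatorname{Var}_pf.\tag{8}$$

**Lemma 6.2** *Suppose $c$ is good, and let $x_p^*$ minimize $V_p$. Then*

$$\lambda|c-x_p^*|^2\le20n,\qquad\operatorname{Var}_pf\le\frac{192\,n}{(p+1/\Lambda)^2}.$$

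*Proof.* The quadratic part of $V_p$ has Hessian $(1-p)Q+pI/4$. Its eigenvalues lie between $\sigma=(1-p)\lambda+p/4$ and $1/4$. We have $\sigma\ge\max\{\lambda,p/4\}\ge(p+1/\Lambda)/8$.

Since $f\ge0$ and $f(c)=0$, we have $V_p(c)\le\min V_p+10n$. Strong convexity gives $\sigma|c-x_p^*|^2\le20n$, which proves the first claim. By (4), $E_p|X-c|^2\le42n/\sigma$. Also $|\nabla f(x)|\le|x-c|/4$. The variance inequality in (4) gives

$$\operatorname{Var}_pf\le\frac{42n}{16\sigma^2}\le\frac{3n}{\sigma^2}\le\frac{192\,n}{(p+1/\Lambda)^2}.\qquad∎$$

**Algorithm to estimate the integral**

- Draw $c$ by Theorem 4.1, with total variation error $0.01$.
- Put $\ell=\log(1+\Lambda)$ and $N=\lceil10^5n\ell^2/\varepsilon^2\rceil$. For $0\le i\le N$ let $p_i=(e^{i\ell/N}-1)/\Lambda$, so that $p_0=0$ and $p_N=1$.
- For each $i<N$, independently draw $X_i$ according to $e^{-V_{p_i}}$ by Theorem 4.1. Start from $c$, with $R=\sqrt{10n}$ and error $0.01/N$.
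- Return
$$Z(1)\exp\Big(\sum_{i<N}(p_{i+1}-p_i)f(X_i)\Big).$$

*Proof of Theorem 6.1.* The point $c$ is good with probability at least $0.97$; condition on such a $c$. Each $e^{-V_p}$ is a constant multiple of a function of the form (1), whose quadratic part has Hessian between $\lambda I$ and $I/4$. Lemma 6.2 shows that the stated value of $R$ is valid. At a cost of $0.01$ in probability, we may treat the $X_i$ as exact samples.

We have $p_{i+1}-p_i\le2(p_i+1/\Lambda)\ell/N$. By Lemma 6.2, the sum in the last step has variance at most

$$\sum_{i<N}(p_{i+1}-p_i)^2\,\frac{192\,n}{(p_i+1/\Lambda)^2}\le\frac{768\,n\ell^2}N\le\frac{\varepsilon^2}{100}.$$

By the second identity in (8), the same expression bounds the difference between the mean of the sum and $\int_0^1E_pf\,dp$. Chebyshev's inequality shows that the sum is within $\varepsilon$ of this integral, except with probability $0.04$. So the algorithm succeeds with probability at least $0.9$. The median of $O(\log(1/\delta))$ repetitions succeeds with probability at least $1-\delta$.

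Each of the $N$ chains multiplies only by linear combinations of $A$ and $I$. Each uses $O^*(\sqrt\Lambda)$ products, whether or not $c$ is good. Advance all the chains together, one product at a time. The $N$ pending products take $\lceil N/n\rceil$ multiplications of $n\times n$ matrices, or $O(Ns)$ operations in the sparse case. The remaining work is $O(Nn)$ for each such batch. Since $N=O^*(n/\varepsilon^2)$, both bounds follow. ∎

## 7 Open Problems

The Gibbs sampler is governed by the coordinatewise condition number $\kappa^*$ of [3], which can be far smaller than $\Lambda$. It would be good to have a chain that mixes with the work of $O^*(\sqrt{\kappa^*})$ products. Our auxiliary variable needs a diagonal matrix that dominates $A$, so it does not give this.

The product form of $g$ is used only to construct and compute the map $S$. The arguments of Section 3 would apply to any family of measure-preserving bijections satisfying (2). It would be interesting to find computable ones when $g$ is the indicator of a more general convex set.

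Our lower bound concerns sampling with matrix-vector products. It does not rule out estimating orthant integrals in $O^*(n^\omega/\varepsilon^2)$ operations for every $\Lambda$.

Finally, we have not analyzed rounding errors. A run is deterministic for up to $O(\sqrt\Lambda)$ steps, and we do not know how much precision it requires.
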